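# DESCENT METHODS UNDER ACYCLIC VARIABLE ORDERING STRUCTURES: CONVERGENCE AND OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of weakly minimal points of a closed set with respect to a continuous map whose values are closed, convex, pointed cones with nonempty interior. Bouza and Tammer proved the convergence of a scalarization algorithm for convex subsets of $\mathbb R^m$ when all cones lie in one pointed cone. We replace the common cone by a stable acyclicity condition and show, in any Banach space and without convexity, that a run with an accumulation point converges to a weakly minimal point. If, in addition, the map is $\alpha$-Hölder and the search directions are uniformly interior, only $O(\varepsilon^{-1/(1+\alpha)})$ iterates have residual above $\varepsilon$. In the worst case no method that moves by improving steps does better, even for convex sets in $\mathbb R^4$ with a common cone. In the plane, acyclicity is automatic for short steps. Hence, after capping the steps, no common cone is needed for planar convex sets or for smooth problems with two objectives and a convex feasible set. For three objectives we give a cone map for which finding an approximately stationary point requires exponentially many evaluations.

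*Mathematics Subject Classification.* 90C26, 90C29, 90C60.

*Key words and phrases.* Vector optimization, variable domination structure, scalarization, acyclicity, complexity.

## 1. INTRODUCTION

Let $A$ be a subset of a Banach space $Y$ and let $K:Y\rightrightarrows Y$ assign an ordering cone to each point. A point $a$ improves on $y$ if $y-a\in K(y)\setminus\{0\}$. Such models describe, for instance, a consumer whose preferences depend on the bundle currently held; see [10, 18]. A descent method is a sequence of improvements. Since the relation need not be transitive, such a sequence may cycle.

Bouza and Tammer [7] proposed a descent method based on a variable-order version of the scalarizations in [12, 19]. Their Theorem 4.4 assumes that

- (a) $Y=\mathbb R^m$;
- (b) $K$ is closed and Berge-lower semi-continuous (B-lsc), and its values are closed, convex, pointed cones with nonempty interior;
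- (c) all $K(y)$ lie in one closed, convex, pointed cone;
- (d) the closed set $A$ is convex and has nonempty interior.

It states that a run with an accumulation point converges to a weakly minimal point. No rate is given. Their Theorem 5.6 shows, again with a common cone, that the accumulation points of a gradient-type method for smooth problems are weakly stationary.

Related methods are the steepest descent method [3], the inexact projected gradient method [4], whose analysis also rests on a common cone, and the Newton method [5], which has convergence rates under strong convexity. The algorithm for preference relations in [8] works under assumptions that imply transitivity.

In this paper we improve these theorems as follows.

1. Theorem 4.2 removes (a) and (d) and replaces (c) by stable acyclicity of a continuous $K$. For $\alpha$-Hölder $K$ and uniformly interior directions, it bounds the number of iterates with residual above $\varepsilon$ by $O(\varepsilon^{-1/(1+\alpha)})$. For convex $A\subset\mathbb R^m$ and arbitrary directions, and thus for the unmodified algorithm of [7], the bound holds up to a logarithm.
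2. For every $\alpha\in(0,1]$, this exponent is optimal among all sequences of improvements, already under (a)–(d) in $\mathbb R^4$ (Proposition 4.5).
3. With capped steps, (c) can be deleted from both theorems of [7] when $Y=\mathbb R^2$ (Corollaries 4.3 and 5.2). For $Y=\mathbb R^3$ it cannot simply be deleted: every descent method may fail on a convex set (Example 4.4), and for smooth problems every algorithm may need exponentially many evaluations (Theorem 5.3).

Our acyclicity condition is a discrete form of stable causality for cone fields [13, 11, 6]. It is also related to Ville's no-cycle axiom in consumer theory [17]. Other borrowed ideas are credited where they are used.

Section 2 introduces the solution concepts, and Section 3 studies acyclicity. Sections 4 and 5 treat the geometric and the functional problem, respectively.

We close this section with notation. Open and closed balls are denoted by $B(y,t)$ and $\overline B(y,t)$, and $s_\pm:=\max\{\pm s,0\}$. Finite dimensional spaces carry the Euclidean norm.

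**Definition 1.1.** Put
$$\operatorname{ex}(y,z):=\sup\{\operatorname{dist}(k,K(z)) : k\in K(y),\ \|k\|\le1\}.$$
The map $K$ is **continuous** if $\operatorname{ex}(y,z)\to0$ whenever $y$ and $z$ tend to the same point. It is **$\alpha$-Hölder on $A$** with constant $L$, where $0<\alpha\le 1$, if $\operatorname{ex}(y,z)\le L\|y-z\|^\alpha$ for all $y,z\in A$.

Condition (b) implies continuity in $\mathbb R^m$. Indeed, let $y_n,z_n\to\bar y$ and let $k_n\in K(y_n)$ be bounded. Any limit point $k$ of $\{k_n\}$ lies in $K(\bar y)$ by closedness, and $\operatorname{dist}(k,K(z_n))\to0$ by lower semi-continuity.

## 2. SOLUTION CONCEPTS AND SCALARIZING FUNCTIONALS

Throughout the paper we assume that

- $Y\ne\{0\}$ is a real Banach space and $A\subset Y$ is nonempty and closed;
- $K$ is continuous, and each $K(y)$ is a closed, convex, pointed cone with nonempty interior;
- $\delta$ is a **step bound**, that is, either $\delta\equiv+\infty$ or $\delta:Y\to(0,+\infty)$ is continuous.

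**Definition 2.1.** A point $y\in A$ is **weakly minimal** if $A\cap(y-\operatorname{int}K(y))=\emptyset$. A sequence in $A$ is **improving** if $y_n-y_{n+1}\in K(y_n)$ for all $n$.

We use the oriented distance of Hiriart-Urruty [14] in the form
$$\mu_y(u):=\inf\{\varphi(u):\varphi\in Y^*,\ \|\varphi\|=1,\ \varphi\ge0\text{ on }K(y)\}.$$

**Lemma 2.2.**

(i) *The functional $\mu_y$ is superadditive, positively homogeneous and $1$-Lipschitz. For $t\ge0$, we have $\mu_y(u)\ge t$ if and only if $\overline B(u,t)\subset K(y)$.*

(ii) *If $u\in K(y)$, then $\mu_z(u)\ge\mu_y(u)-2\operatorname{ex}(y,z)\|u\|$.*

*Proof.* Part (i) follows from the definition and the separation theorem. For (ii), put $t:=\mu_y(u)\le\|u\|$, and let $\varphi$ have norm one and be nonnegative on $K(z)$. Then $\varphi(k)\ge-\operatorname{ex}(y,z)\|k\|$ on $K(y)$. Taking the infimum over $k\in\overline B(u,t)$ gives $\varphi(u)-t\ge-2\operatorname{ex}(y,z)\|u\|$. □

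For $y\in A$ let $A(y):=A\cap B(y,\delta(y))$, and define
$$\psi(y,r):=\inf\{t\in\mathbb R: y+tr\in A(y)+K(y)\},\qquad g(y):=\sup_{a\in A(y)}\mu_y(y-a)\ge0 .$$
For $\delta\equiv+\infty$, $\psi$ is the functional of [7]. We call $g$ the **residual**. By Lemma 2.2(i), every unit vector $r\in K(y)$ satisfies
$$g(y)\le|\psi(y,r)|. \tag{2.1}$$
Conversely, $\mu_y(r)|\psi(y,r)|\le g(y)$ if $r\in\operatorname{int}K(y)$.

The equality $g(y)=0$ says that $y$ is weakly minimal in $A(y)$. If $\delta\equiv+\infty$ or $A$ is convex, this is equivalent to weak minimality in $A$.

## 3. ACYCLIC DOMINATION STRUCTURES

### 3.1. Definition and sufficient conditions

**Definition 3.1.** A **$\delta$-chain** is a finite or infinite sequence with $y_i-y_{i+1}\in K(y_i)$ and $0<\|y_i-y_{i+1}\|\le\delta(y_i)$. Its **length** is $\sum_i\|y_i-y_{i+1}\|$.

The map $K$ is **$\delta$-acyclic** if there is a continuous $\eta:Y\to(0,1)$ for which no cycle $z_0,\dots,z_p=z_0$, $p\ge1$, satisfies
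$$0<\|z_i-z_{i+1}\|\le2\delta(z_i),\qquad \operatorname{dist}(z_i-z_{i+1},K(z_i))\le\eta(z_i)\|z_i-z_{i+1}\| \tag{3.1}$$
for all $i<p$. For $\delta\equiv+\infty$ we say that $K$ is **stably acyclic**.

**Proposition 3.2.**

(i) *Conditions (a) and (c) imply that $K$ is stably acyclic.*

(ii) *Let $f:Y\to\mathbb R$ be $C^1$ and $c:Y\to(0,+\infty)$ be continuous, with $f'(y)k\ge c(y)\|k\|$ for all $y$ and all $k\in K(y)$. Then $K$ is $\delta$-acyclic for some step bound $\delta$. If $f$ is concave, $K$ is stably acyclic.*

(iii) *If $Y=\mathbb R^2$, then $K$ is $\delta$-acyclic for some step bound $\delta$.*

*Proof.* In each case there are continuous maps $a:Y\to Y^*$ and $c>0$ with $a(y)k\ge c(y)\|k\|$ on $K(y)$. In (i) both can be taken constant, and in (ii) we take $a=f'$. In (iii), $a(y)$ is the unit bisector of the sector $K(y)$, and $c(y)$ is the cosine of half its opening.

Put $\eta:=c/(2c+2\|a\|)$. If $\operatorname{dist}(u,K(y))\le\eta(y)\|u\|$, then
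$$a(y)u\ge c(y)\|u\|-(c(y)+\|a(y)\|)\operatorname{dist}(u,K(y))\ge \tfrac12c(y)\|u\|.$$
If $a=f'$ with $f$ concave, then $f$ decreases strictly along every step satisfying (3.1), whatever its length. This proves (i) and the last assertion of (ii).

In general, cover $Y$ by open sets $V$ such that $\|a(y)-a(z)\|<c(y)/2$ for all $y,z\in V$. Let $3\delta(y)$ be the supremum of the numbers $t\le1$ for which $B(y,t)$ lies in one of these sets. Then $\delta$ is positive and Lipschitz, and each step in (3.1) satisfies
$$a(z)(z_i-z_{i+1})>0\qquad\text{for all }z\in[z_i,z_{i+1}]. \tag{3.2}$$
The mean value theorem now proves (ii).

For (iii), suppose that a cycle exists. Subdivide its segments at all endpoints and crossing points. Two of the resulting edges either coincide or meet only at endpoints. By (3.2), no edge is traversed in both directions. Hence the cycle contains a directed simple closed polygon.

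Write $-a=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ continuous on $\mathbb R^2$. By (3.2), the direction of the $j$th edge has an argument $\vartheta_j$ with $|\vartheta_j-\vartheta(z)|<\pi/2$ on that edge. Thus $|\vartheta_{j+1}-\vartheta_j|<\pi$, with indices taken cyclically, so these differences are the exterior angles of the polygon. They sum to $0$. But the exterior angles of a simple closed polygon sum to $\pm2\pi$ by Hopf's theorem [16], a contradiction. □

Part (iii) parallels the fact that a space-time homeomorphic to the plane is stably causal [2].

**Example 3.3.** Let $Y=\mathbb R\times H$, where $H\neq\{0\}$ is a Hilbert space. Put $f(s,x):=s-\|x\|^2$ and
$$K(y):=\{k: f'(y)k\ge\tfrac12\|f'(y)\|\|k\|\}.$$
This map is stably acyclic by Proposition 3.2(ii). For $\|x\|=1$ we have $(0,-x)\in K(0,x)$ and $(0,x)\in K(0,-x)$, so (c) fails.

**Remark 3.4.** Stable acyclicity is needed even for the robust existence of solutions in nonconvex sets. If it fails, then for every $\eta$ there is a cycle as in (3.1). Its vertices form a finite set with no weakly minimal point for any enlargement of $K$ whose cones contain in their interiors all $u\neq0$ with $\operatorname{dist}(u,K(y))\le\eta(y)\|u\|$.

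### 3.2. The length of chains

**Proposition 3.5.** *Let $K$ be $\delta$-acyclic, with $\eta$ as in Definition 3.1.*

(i) *We have $\|u+v\|\ge\eta(y)\|u\|$ for all $u,v\in K(y)$.*

(ii) *An infinite $\delta$-chain with an accumulation point has finite length.*

(iii) *For each compact $Q\subset Y$, the lengths of the $\delta$-chains in $Q$ are uniformly bounded.*

*Proof.* (i) Suppose not. Since
$$\operatorname{dist}(-u,K(y-tu))\le\|u+v\|+\operatorname{ex}(y,y-tu)\|v\|,$$
the cycle $y,\ y-tu,\ y$ satisfies (3.1) for small $t>0$, a contradiction.

For (ii) and (iii), fix $\bar y$ and put $\bar\eta:=\eta(\bar y)$. Choose $\lambda>0$ such that all $y,z\in B(\bar y,2\lambda)$ satisfy
$$\eta(z)\ge\bar\eta/2,\qquad\operatorname{ex}(y,z)\le\bar\eta/8,\qquad\delta(y)\le\tfrac32\delta(z).$$
We claim that every $\delta$-chain $y_0,\dots,y_p$ with both endpoints in $V:=B(\bar y,\bar\eta\lambda/16)$ has length less than $\lambda$.

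Suppose that its length is at least $\lambda$. Put $s_i:=\|y_i-y_{i+1}\|$, $\lambda_i:=\sum_{j<i}s_j$ and
$$z_i:=y_i+(1-\lambda_i/\lambda)_+(y_p-y_0).$$
Then $z_0=z_p$, and the steps with $\lambda_i\ge\lambda$ are unchanged. If $\lambda_i<\lambda$, then $y_i,z_i\in B(\bar y,2\lambda)$, and $z_i-z_{i+1}$ differs from $y_i-y_{i+1}$ by at most $\bar\eta s_i/8$. Therefore
$$\tfrac78s_i\le\|z_i-z_{i+1}\|\le\tfrac98s_i\le2\delta(z_i),\qquad\operatorname{dist}(z_i-z_{i+1},K(z_i))\le\bar\eta s_i/4 .$$
So (3.1) holds for all $i$. This contradiction proves the claim.

Part (ii) follows by taking $\bar y$ to be the accumulation point. For (iii), cover $Q$ by finitely many balls $V$ of this kind. By the claim, the steps that start in one such ball have total length at most $\lambda+\operatorname{diam}Q$. □

## 4. AN ALGORITHM FOR GEOMETRIC PROBLEMS UNDER ACYCLIC DOMINATION STRUCTURES

### 4.1. Convergence and rates

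**Algorithm 1**

*Initial Step.* Take $y_0\in A$ and set $n=0$.

*Iterative Step.*

- If $g(y_n)=0$, the algorithm may stop.
- If it does not stop, choose a unit vector $r_n\in K(y_n)$, a number $h_n>0$ and $k_n\in K(y_n)$ such that
$$y_{n+1}:=y_n-h_nr_n-k_n\in A(y_n),\qquad|\psi(y_n,r_n)|\le2h_n. \tag{4.1}$$
- Set $n=n+1$.

**Remark 4.1.** Algorithm 1 of [7] takes for $h_n$ the largest feasible power of $2$, and its analysis uses $r_n\in K(y_n)$. It is therefore a special case of the above scheme with $\delta\equiv+\infty$. If $K$ is $\delta$-acyclic, $g(y_n)>0$ and $A(y_n)$ is bounded, then (2.1) and Proposition 3.5(i) show that a step exists for every choice of $r_n$. If $A$ is compact, Lemma 2.2(ii) gives $\rho>0$ such that the directions can always be chosen with $\mu_{y_n}(r_n)\ge\rho$.

Let $N(\varepsilon)$ be the number of indices $n$ with $g(y_n)>\varepsilon$.

**Theorem 4.2.** *Let $K$ be $\delta$-acyclic. Consider a run of Algorithm 1 that stops or has an accumulation point.*

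(i) *The run has finite length $\Lambda$, and its last point or limit $\bar y\in A$ satisfies $g(\bar y)=0$. In particular, $\bar y$ is weakly minimal in $A$ if $\delta\equiv+\infty$ or $A$ is convex.*

*Put $\delta_0:=\inf_n\delta(y_n)$ and $\eta_0:=\inf_n\eta(y_n)$, which are positive by (i). Suppose further that $K$ is $\alpha$-Hölder on $A$, with a positive constant $L\ge\delta_0^{-\alpha}$, and put $\beta:=1/(1+\alpha)$.*

(ii) *If $\mu_{y_n}(r_n)\ge\rho>0$ for all $n$, then*
$$\sum_n g(y_n)^\beta\le\Gamma:=160\rho^{-2}(\Lambda^\beta+L^\beta\Lambda),\qquad\text{and hence}\qquad N(\varepsilon)\le\Gamma\varepsilon^{-1/(1+\alpha)} .$$

(iii) *If $Y=\mathbb R^m$ and $A$ is convex, then for arbitrary directions and $0<\varepsilon\le\delta_0$,*
$$N(\varepsilon)\le\Big(1+\frac\Lambda\ell\Big)\Big(1+34\,m\ln\Big(1+\frac{2\ell}{\eta_0\varepsilon}\Big)\Big),\qquad\ell:=\Big(\frac{\eta_0\varepsilon}{8L}\Big)^{\beta}.$$

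*Proof.* Put $s_n:=\|y_n-y_{n+1}\|$. By (2.1), (4.1) and Proposition 3.5(i),
$$g(y_n)\le2h_n,\qquad\eta(y_n)h_n\le s_n. \tag{4.2}$$
In particular, the run is a $\delta$-chain. If it stops, we continue it as a constant sequence with $h_n=0$ and $k_n=0$. Then (4.2) remains true.

(i) The length is finite by Proposition 3.5(ii). Hence $y_n\to\bar y\in A$, and $g(y_n)\to0$ by (4.2). Suppose that some $a\in A(\bar y)$ satisfies $\mu_{\bar y}(\bar y-a)>0$. Then $a\in A(y_n)$ for large $n$, and Lemma 2.2 gives
$$\liminf_n g(y_n)\ge\liminf_n\mu_{y_n}(y_n-a)\ge\mu_{\bar y}(\bar y-a)>0,$$
a contradiction.

(ii) We have $\rho h_i\le\mu_{y_i}(y_i-y_{i+1})\le s_i$ and $\rho\le 1$. For $n\le q$ and $S:=\sum_{i=n}^qs_i$, we claim that
$$\rho\sum_{i=n}^qh_i\le2h_n+2LS^{1+\alpha}. \tag{4.3}$$
If $S\ge\delta_0$, the left side is at most $S\le LS^{1+\alpha}$. If $S<\delta_0$, then $y_{q+1}\in A(y_n)$, and Lemma 2.2 yields
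$$2h_n\ge g(y_n)\ge\sum_{i=n}^q\mu_{y_n}(y_i-y_{i+1})\ge\sum_{i=n}^q(\rho h_i-2LS^\alpha s_i).$$
This proves (4.3).

Split the indices into consecutive blocks $I_0,I_1,\dots$ of size $n_0:=\lceil4/\rho\rceil\le5/\rho$. Put
$$W_j:=\sum_{i\in I_j}h_i,\qquad S_j:=\sum_{i\in I_j\cup I_{j+1}}s_i .$$
Apply (4.3) with an index $n\in I_j$ such that $h_n\le W_j/n_0$, and with $q=\max I_{j+1}$. We obtain
$$W_{j+1}\le\tfrac12W_j+(2L/\rho)S_j^{1+\alpha}.$$
Since $t\mapsto t^\beta$ is subadditive,
$$W_{j+1}^\beta\le2^{-\beta}W_j^\beta+(2L/\rho)^\beta S_j.$$
We sum these inequalities, using $W_0\le\Lambda/\rho$, $\sum_jS_j\le2\Lambda$ and $1-2^{-\beta}\ge1/4$. This gives
$$\sum_jW_j^\beta\le16\rho^{-1}(\Lambda^\beta+L^\beta\Lambda).$$
Finally, $\sum_ng(y_n)^\beta\le2n_0\sum_jW_j^\beta$ by (4.2).

(iii) Note that $\ell\le\delta_0$. Put $v_i:=h_ir_i$, so that $\|v_i\|\le s_i/\eta_0$. Fix $p\le q$ with $\sum_{i=p}^qs_i<\ell$, and let $n\in[p,q]$ satisfy $g(y_n)>\varepsilon$. We claim that there is no representation
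$$4v_n=\sum_{i=n+1}^qc_iv_i+w\qquad\text{with }|c_i|\le1,\ \|w\|\le\varepsilon/2. \tag{4.4}$$

Suppose that there is one. Take $a\in A(y_n)$ with $\mu_{y_n}(y_n-a)>\varepsilon$. By convexity, $b:=(a+y_{q+1})/2\in A(y_n)$. Moreover,
$$2(y_n-b)-5v_n=(y_n-a)-w+k_n+\sum_{i=n+1}^q\big((1-c_i)v_i+k_i\big).$$
The $i$th term of the sum lies in $K(y_i)$ and has norm at most $2s_i/\eta_0$. By Lemma 2.2, the value of $\mu_{y_n}$ at the right side is at least
$$\varepsilon-\varepsilon/2-4L\ell^{1+\alpha}/\eta_0=0.$$
Hence $y_n-\frac52h_nr_n\in b+K(y_n)$, which contradicts (4.1). The claim follows.

We now use a determinant argument known from online learning [1]. For $p\le j\le q+1$ put
$$M_j:=(\varepsilon/2)^2I+\sum_{i=j}^qv_iv_i^T.$$
Then $M_{n+1}=GG^T$ with $G:=[v_{n+1},\dots,v_q,(\varepsilon/2)I]$. If $v_n^TM_{n+1}^{-1}v_n\le1/16$, the vector $c:=4G^TM_{n+1}^{-1}v_n$ has norm at most $1$ and satisfies $Gc=4v_n$. This would give (4.4). Therefore
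$$\det M_n=(1+v_n^TM_{n+1}^{-1}v_n)\det M_{n+1}\ge\tfrac{17}{16}\det M_{n+1}.$$
At the other indices we have $\det M_j\ge\det M_{j+1}$. Also,
$$\det M_p/\det M_{q+1}\le(1+2\ell/(\eta_0\varepsilon))^{2m}.$$
Since $\ln(17/16)\ge1/17$, at most $34m\ln(1+2\ell/(\eta_0\varepsilon))$ indices in $[p,q]$ have residual above $\varepsilon$.

Finally, group the indices $n$ by the value of $\lfloor\ell^{-1}\sum_{i<n}s_i\rfloor$. There are at most $1+\Lambda/\ell$ groups. The preceding bound applies whenever $p$ and $q+1$ lie in the same group, so it misses at most the last index of each group. □

**Corollary 4.3.**

(i) *Theorem 4.4 of [7] holds for every closed set $A$, without (d).*

(ii) *Let $Y=\mathbb R^2$, let (b) hold and let $A$ be closed and convex. With the step bound of Proposition 3.2(iii), every run with an accumulation point converges to a weakly minimal point, without (c).*

(iii) *If $K$ is $\delta$-acyclic and $A$ is compact, Theorem 4.2 applies to every run, and $\Lambda$, $1/\delta_0$ and $1/\eta_0$ are bounded independently of the run.*

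*Proof.* Combine Theorem 4.2 with Propositions 3.2 and 3.5(iii). □

### 4.2. Lower bounds for improving sequences

Here we take $\delta\equiv+\infty$. Let $D\subset\mathbb R^2$ be the closed unit disc, let $J$ be the rotation by $\pi/2$, and put $P:=I+\frac{11}{10}J$. Then $\|P\xi\|^2=2.21\|\xi\|^2$, so $\|P\|<3/2$. The first example shows that Corollary 4.3(ii) has no analogue in $\mathbb R^3$, for any descent method.

**Example 4.4.** In $\mathbb R^2\times\mathbb R$, let $A:=D\times[0,\frac1{10}]$ and
$$K(\xi,\zeta):=\{(w,w'):w'\ge\|w\|+\langle P\xi,w\rangle\}.$$
Conditions (a), (b) and (d) hold. An improving step from $(\xi,\zeta)$ to $(\xi+\Delta,\tilde\zeta)$ satisfies
$$\tilde\zeta-\zeta\le\langle P\xi,\Delta\rangle-\|\Delta\|. \tag{4.5}$$
It therefore increases $E:=2\zeta+1-\|\xi\|^2$ by at most
$$2\big(\tfrac{11}{10}\|\xi\|-1\big)\|\Delta\|-\|\Delta\|^2\le\big(\tfrac{11}{10}\|\xi\|-1\big)_+^2 .$$
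If $\|\xi\|\le10/11$, then $E$ does not increase. Otherwise its new value is at most $\frac15+\frac{21}{121}+\frac1{100}<\frac25$. So no improving sequence leaves the compact set $Z:=A\cap\{E\le2/5\}$.

On $Z$ we have $3/5\le\|\xi\|^2\le1$. For each such $\xi$ there is $\Delta\in D-\xi$ with $\langle P\xi,\Delta\rangle>\|\Delta\|$. If $\|\xi\|<1$, take a small positive multiple of $P\xi$, noting that $\|P\xi\|>1$. If $\|\xi\|=1$, take a short chord whose direction is close to $J\xi$. By compactness, there is an absolute constant $c\in(0,\frac12]$ such that
$$\max_{\Delta\in D-\xi}\big(\langle P\xi,\Delta\rangle-\|\Delta\|\big)\ge2c\qquad\text{whenever }3/5\le\|\xi\|^2\le1. \tag{4.6}$$
Thus $Z$ contains no weakly minimal point. No improving sequence that starts in $Z$ has a weakly minimal accumulation point.

Rescaling this example and adding one coordinate restores the common cone and gives the lower bound.

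**Proposition 4.5.** *Let $\alpha\in(0,1]$ and $0<\varepsilon\le c/6$, with $c$ from (4.6). There are a compact set $A\subset\mathbb R^4$, a map $K$ and a point $y_0\in A$ such that:*

(i) *conditions (a)–(d) hold, with a common cone independent of $\alpha$ and $\varepsilon$;*

(ii) *$K$ is $\alpha$-Hölder with $L=3$, improving sequences have length at most $5$, and one unit vector $r$ satisfies $\mu_y(r)\ge1/10$ for all $y$;*

(iii) *the first $\lfloor\frac14(c/(6\varepsilon))^{1/(1+\alpha)}\rfloor$ points of every improving sequence starting at $y_0$ have residual above $\varepsilon$.*

*Proof.* Put $\ell:=(6\varepsilon/c)^{1/(1+\alpha)}\le1$. Write $y=(t,x,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$, and let $\xi(y)$ be the projection of $x/\ell$ onto $D$. Define
$$A:=[0,1]\times\ell D\times[0,\ell^{1+\alpha}/10],$$
$$K(y):=\{(w_0,w,w'):\ w_0-\|w\|\ge0,\ \ w'-\ell^\alpha(w_0+\langle P\xi(y),w\rangle)\ge0\}.$$

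All these cones lie in the pointed cone $\{w_0\ge\|w\|,\ w'\ge-w_0\}$. On that cone the norm is at most $4w_0+w'$, which gives the length bound. By adjusting $w'$ we find
$$\operatorname{ex}(y,\tilde y)\le\tfrac32\ell^\alpha\min\{2,\|y-\tilde y\|/\ell\}\le3\|y-\tilde y\|^\alpha .$$
Both functions defining $K(y)$ are $3$-Lipschitz, and both are at least $1/\sqrt{10}$ at $r:=(1,0,3)/\sqrt{10}$. This proves (i) and (ii).

Put $\zeta:=z/\ell^{1+\alpha}$. In the variables $(\xi,\zeta)$, an improving step that lowers $t$ by $w_0$ satisfies
$$\|\Delta\|\le w_0/\ell\le\zeta-\tilde\zeta+\langle P\xi,\Delta\rangle\le4 .$$
In particular, (4.5) holds. Starting from $y_0:=(1,(\ell,0),0)$, the pair $(\xi,\zeta)$ therefore stays in $Z$, and the first $\lfloor1/(4\ell)\rfloor$ points have $t\ge4\ell$.

At such a point $y$, take a maximizer $\Delta$ in (4.6) and put $u:=\ell(\|\Delta\|+c,-\Delta,0)$. Then $y-u\in A$, and both functions defining $K(y)$ are at least $c\ell^{1+\alpha}$ at $u$. Hence $g(y)\ge c\ell^{1+\alpha}/3=2\varepsilon$. □

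These two lower bounds concern improving sequences only. They do not restrict methods that are allowed to make other moves.

## 5. FUNCTIONAL VECTOR OPTIMIZATION PROBLEMS WITHOUT A COMMON CONE

Now let $Y=\mathbb R^m$, let $C$ be a nonempty closed convex subset of a finite dimensional space $X$, and let $F:X\to Y$ be $C^1$. Following [7], we assume that
$$K(y)=\{z:l(y,z)\le0\},\qquad\operatorname{int}K(y)=\{z:l(y,z)<0\}\neq\emptyset,$$
where $l$ is continuous and sublinear in $z$, and the cones are pointed. Such a map is closed and B-lsc, and hence continuous.

A point $x\in C$ is **weakly stationary** if $F'(x)v\notin-\operatorname{int}K(F(x))$ for all $v\in C-x$. Let $v(x)$ be the unique solution of
$$\min_{v\in C-x}\ \tfrac12\|v\|^2+l(F(x),-F'(x)v). \tag{5.1}$$
The optimal value is nonpositive. It vanishes, equivalently $v(x)=0$, exactly when $x$ is weakly stationary [7, Proposition 5.2].

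### 5.1. Convergence

**Algorithm 2**

*Initial Step.* Take $x_0\in C$ and $\sigma\in(0,1)$, and set $n=0$.

*Iterative Step.*

- Put $v_n:=v(x_n)$ and $y_n:=F(x_n)$. If $v_n=0$, stop.
- Find the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$y_n+\sigma tF'(x_n)v_n-F(x_n+tv_n)\in K(y_n),\qquad\|F(x_n+tv_n)-y_n\|\le\delta(y_n). \tag{5.2}$$
- Let $t_n$ be this number, or any larger one that satisfies (5.2) and $x_n+t_nv_n\in C$. Set $x_{n+1}:=x_n+t_nv_n$ and $n=n+1$.

**Theorem 5.1.** *Let $K$ be $\delta$-acyclic.*

(i) *If $\{x_n\}$ has an accumulation point, then $\{F(x_n)\}$ has finite length and every accumulation point of $\{x_n\}$ is weakly stationary.*

(ii) *Suppose that $F(C)$ lies in a compact set $Q$, and that $F'$ is bounded by $L$ and $L$-Lipschitz on $C$. Then a point with $\|v(x_n)\|\le\varepsilon$ is reached after $O(\varepsilon^{-2})$ evaluations of $F$ and $F'$. The constant depends only on $l,\delta,Q,L,\sigma$, and not on $\dim X$.*

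*Proof.* Put $l_n:=-l(y_n,-F'(x_n)v_n)\ge\|v_n\|^2/2>0$. By sublinearity, the first test in (5.2) holds whenever
$$M\|F(x_n+tv_n)-y_n-tF'(x_n)v_n\|\le(1-\sigma)tl_n, \tag{5.3}$$
where $M$ is any constant with $|l(y_n,z)|\le M\|z\|$ for all $z$. So the line search terminates. Sublinearity and (5.2) also give
$$l(y_n,y_n-y_{n+1})\le-\sigma t_nl_n<0.$$
Thus $\{y_n\}$ is a $\delta$-chain. In both (i) and (ii), Proposition 3.5 bounds its length by some $\Lambda<+\infty$. In particular, the $y_n$ lie in a compact set, so $M$ can be chosen independently of $n$ and $\delta_0:=\inf_n\delta(y_n)>0$. We obtain
$$\sum_nt_nl_n\le M\Lambda/\sigma,\qquad\|v_n\|\le2M\|F'(x_n)\|. \tag{5.4}$$

(i) Suppose that a subsequence converges to a point $x^*$ that is not weakly stationary. Inserting $x^*+v(x^*)-x_n$ into (5.1) shows that $l_n$ is eventually bounded away from zero along this subsequence. The corresponding $v_n$ are bounded, and $F'$ is uniformly continuous on bounded sets. Hence (5.3) and the second test in (5.2) hold for all $t$ below a fixed positive number. So $t_nl_n$ is bounded away from zero along the subsequence, contradicting (5.4).

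(ii) By (5.3) and (5.4), both tests hold for
$$t\le t_*:=\min\{1,\ (1-\sigma)/(ML),\ \delta_0/(2ML^2)\}.$$
Hence each line search uses a bounded number of evaluations, and $\sum_n\|v_n\|^2\le4M\Lambda/(\sigma t_*)$. The constants $M$, $\Lambda$ and $1/\delta_0$ can be bounded in terms of $l$, $\delta$ and $Q$. □

Proposition 3.2(iii) now gives the following result.

**Corollary 5.2.** *For two objectives and a suitable step bound depending only on $K$, Theorem 5.1 holds without any acyclicity or common cone assumption.*

### 5.2. Three objectives

Consider on $\mathbb R^3$ the Bishop–Phelps cones defined by
$$l(y,z):=\|z\|-(y_1z_2-y_2z_1+2z_3), \tag{5.5}$$
and the feasible set $C_d:=\overline B(0,2)\times[0,3]\subset\mathbb R^d\times\mathbb R$. Weakly stationary points exist, by Brouwer's theorem applied to $x\mapsto x+v(x)$. We show that they are hard to find, by descent or in any other way.

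The proof adapts the hidden path of Hirsch, Papadimitriou and Vavasis [15]. The path is concealed by random vectors, as in [9], and the two opposite currents along it resemble Wilson's plug [20].

**Theorem 5.3.** *Let $K$ be given by (5.5). There are absolute constants $L,\varepsilon_0,c_*>0$ with the following property for all large $d$. Consider any randomized algorithm that evaluates $F$ and $F'$ at no more than $e^{c_*d}$ points of $C_d$ and returns $x\in C_d$. Then there is a $C^1$ map $F:\mathbb R^{d+1}\to\mathbb R^3$ such that*

- *$\|F\|$, $\|F'\|$ and the Lipschitz constant of $F'$ are at most $L$ on $C_d$;*
- *the output satisfies $\|v(x)\|>\varepsilon_0$ with probability at least $1/2$.*

*Proof.* All constants below are independent of $d$ and of the integer $T\ge 1$. Call unit vectors $a_1,\dots,a_{T+2}\in\mathbb R^d$ *almost orthogonal* if $|\langle a_i,a_j\rangle|\le1/100$ for $i\ne j$. Fix such a family.

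*Step 1: a curve.* Let $\gamma_0(t):=ta_1$ for $t\le1$, and let $\gamma_0$ interpolate the values $\gamma_0(i)=a_i$ linearly for $t\ge1$. On $[-\frac12,T+1]$, let $\gamma$ be the convolution of $\gamma_0$ with a fixed smooth even probability density supported in $[-\frac14,\frac14]$. Then $\|\gamma\|\le1$, and the first three derivatives of $\gamma$ are bounded. Moreover, $\gamma(t)=\sum_ic_i(t)a_i$, where

- $\gamma(t)=ta_1$ for $t\le3/4$;
- for $t\ge3/4$, we have $c_i(t)=0$ unless $|i-t|<5/4$;
- $\sum_iic_i(t)=t$ for all $t$;
- for $t\ge5/4$, the $c_i(t)$ are nonnegative and sum to $1$.

Let $t<t'$ and $\Delta_i:=c_i(t')-c_i(t)$. At most six of the $\Delta_i$ are nonzero. If $t'-t>3$, the two coefficient vectors have disjoint supports, so $\sum|\Delta_i|\ge1$. Otherwise $t'-t=\sum(i-i_0)\Delta_i$, where $i_0:=t$ if $t\ge5/4$ and $i_0:=0$ if not. Here $|i-i_0|\le5$ whenever $\Delta_i\ne0$. Since
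$$\Big\|\sum\Delta_ia_i\Big\|^2\ge\big(\tfrac16-\tfrac1{100}\big)\Big(\sum|\Delta_i|\Big)^2,$$
in both cases we obtain
$$\|\gamma(t)-\gamma(t')\|\ge\tfrac1{15}\min\{1,|t-t'|\}. \tag{5.6}$$

*Step 2: a tube.* For a small constant $r\le1/200$, put $\Sigma:=\gamma([0,T])$ and $U:=\{u:\operatorname{dist}(u,\Sigma)<2r\}$. Let $u\in U$, and choose $t_0\in[0,T]$ with $\|u-\gamma(t_0)\|<2r$. By (5.6), every $t$ with $\|u-\gamma(t)\|<2r$ satisfies $|t-t_0|<60r$. If $r$ is small enough, $\|u-\gamma(\cdot)\|^2$ has second derivative at least $1/225$ on this interval.

Hence there is a unique nearest point $\gamma(t(u))$ on the whole curve. Put $p(u):=\|u-\gamma(t(u))\|$. By the implicit function theorem, $t$ and $p^2$ are smooth on $U$, with
$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle u-\gamma,\gamma''\rangle},\qquad\nabla p^2=2(u-\gamma).$$
These gradients are orthogonal, bounded and have bounded derivatives, and $\|\nabla t\|$ is bounded away from zero. The point of $\Sigma$ nearest to $u$ is $\gamma(\bar t)$, where $\bar t$ is the projection of $t(u)$ onto $[0,T]$. So $\operatorname{dist}(\cdot,\Sigma)^2$ has gradient $2(u-\gamma(\bar t))$, which is locally Lipschitz on $U$ with a uniform constant.

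Let $\chi(s):=(1-s/r^2)_+^2$, and define
$$b(u):=\chi(\operatorname{dist}(u,\Sigma)^2),\qquad b_0(u):=\chi(\|u\|^2)\le b(u).$$
If $u\in U$ and $t=t(u)\le T$, then
$$b=\chi(p^2+t_-^2),\qquad b_0=\chi(p^2+t^2). \tag{5.7}$$
This uses that $\gamma$ is straight for $t\le3/4$. For $t>3/4$, both sides of the second identity vanish by (5.6).

*Step 3: the objectives.* Put $\kappa_1(z):=(z-1)_+^2(2-z)_+^2$ and $\kappa_2(z):=(9/r)(z-2)_+^2$. For $x=(u,z)$ define
$$f(x):=z-2zb_0(u)+(1-z)_+^2\|u\|^2-(z-1)_+^2b(u),$$
$$G(x):=b(u)\big(\kappa_1(z)e^{\mathrm it(u)}+\kappa_2(z)e^{-\mathrm it(u)}\big),$$
with $G:=0$ for $u\notin U$. For a constant $R$ to be fixed later, let
$$F:=(R\operatorname{Re}G,\ R\operatorname{Im}G,\ R^2f).$$
By Step 2, $F$ satisfies the required bounds with a constant $L$ depending only on $R$.

Since $\kappa_1\kappa_2=0$, we have $\operatorname{Im}(\overline G\,G'w)=h\,t'w$, where $h:=(\kappa_1^2-\kappa_2^2)b^2$ and $t$ is regarded as a function of $x$. Therefore
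$$l(F,-F'w)\le R|G'w|+R^2\Omega(w),\qquad\Omega(w):=h\,t'w+\max\{f'w,3f'w\}. \tag{5.8}$$

*Step 4: descent directions.* Call $x=(u,z)$ *terminal* if $u\in U$ and $t(u)>T$. We claim that there is a constant $c_1>0$ such that every nonterminal $x\in C_d$ admits $w\in C_d-x$ with $\|w\|\le3$ and $\Omega(w)\le-c_1$.

First let $z\le1$. Then $h=0$, and $f$ depends only on $\varrho:=\|u\|$ and $z$. Consider the moves $(0,1)$, $(-u,0)$ and $(0,-z)$.

- If $\varrho=0$, then $\partial_zf=-1$.
- If $\varrho>0$, and either $z<1$ or $\varrho<r$, then $\partial_\varrho f>0$.
- If $z=1$ and $\varrho\ge r$, then $\partial_zf=1$.

So the least value of $\Omega$ over the three moves is a fixed continuous negative function of $(\varrho,z)\in[0,2]\times[0,1]$. The claim follows in this region.

If $z\ge1$ and $b=0$, then $\Omega((0,-1))=-1$.

It remains to consider $z\ge1$ and $b>0$. By (5.7), the functions $f=z-2zb_0-(z-1)^2b$ and $h$ are then fixed functions of $(t,p,z)$, and they do not depend on $t$ for $t\ge r$. For a small constant $c_0>0$, the moves
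$$(0,-1),\qquad(0,3-z),\qquad(\gamma(t)-u,0),\qquad(\pm c_0\nabla t/\|\nabla t\|^2,0)$$
lie in $C_d-x$ and have norm at most $3$. They act as $-\partial_z$, $(3-z)\partial_z$, $-p\partial_p$ and $\pm c_0\partial_t$, respectively. By compactness, it suffices to show that one of them gives $\Omega<0$ at each point of $[-r,r]\times[0,r]\times[1,3]$. Note that
$$\partial_zf=1-2b_0-2(z-1)b .$$
In each case below, the earlier cases are excluded.

*Case 1: $b=0$, or $z=1$ and $b_0=0$.* Here $\partial_zf=1$, and we use $-\partial_z$.

*Case 2: $z<3$ and $b_0+(z-1)b>1/2$.* Here $\partial_zf<0$, and we use $(3-z)\partial_z$.

*Case 3: $p>0$.* Since $b>0$, and $z>1$ or $b_0>0$, we have $\partial_pf>0$. We use $-p\partial_p$.

*Case 4: $p=0$ and $t<0$.* Here $b=b_0$ and $\partial_tf\le-2\partial_tb<0$. If $z\ge2$, then $h\le0$. If $z<2$, then $b\le1/2$, so $|t|\ge r/2$ and $\partial_tb\ge2\sqrt b/r>b^2\ge h$. In both situations $h+\partial_tf<0$, and we use $c_0\partial_t$.

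*Case 5: $p=0$, $t\ge0$ and $z<3$.* Here $b=1$, so $z\le3/2$ and $b_0\le1/2$. Both $h$ and $\partial_tf$ are nonnegative. If $z>1$, then $h>0$. If $z=1$, then $0<b_0\le1/2$, so $\partial_tf>0$. We use $-c_0\partial_t$.

*Case 6: $p=0$, $t\ge0$ and $z=3$.* Here $h=-81/r^2$ and $0\le\partial_tf\le24/r$. So $h+3\partial_tf<0$, and we use $c_0\partial_t$.

This proves the claim. Since $|G'w|$ is bounded, we can fix $R$ so large that (5.8) gives $l(F,-F'w)\le-1$ for these moves. Inserting $w/9$ into (5.1) shows that its optimal value is at most $-1/18$. That value is also bounded below by a negative constant times $\|v(x)\|$. Hence there is a constant $\varepsilon_0>0$ with
$$\|v(x)\|>\varepsilon_0\qquad\text{at every nonterminal }x\in C_d. \tag{5.9}$$

*Step 5: hiding the curve.* Count the output as a final query. We may assume that there are exactly $N\le e^{c_*d}+1$ queries. Put $T:=4N$, and draw the $a_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $S\le T$, let $F_S$ be the map constructed above from $a_1,\dots,a_{S+2}$, with $S$ in place of $T$. Put $F_S:=0$ if these vectors are not almost orthogonal.

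Simulate the algorithm by answering its $j$th query $(u_j,z_j)$ with $F_{4j}$. Then $u_j$ is independent of all $a_i$ with $i>4j-2$. For fixed $\|u\|\le2$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle u,a_i\rangle|>1/100\big)\le2e^{-d/80000}.$$
So, with probability at least $1-2(T+2)^2e^{-d/80000}$, the whole family is almost orthogonal and $|\langle u_j,a_i\rangle|\le1/100$ whenever $i>4j-2$. For $c_*:=1/200000$, this probability tends to $1$ as $d\to\infty$.

Assume that this event occurs. For $t\ge4j$, the point $\gamma(t)$ is a convex combination of at most three vectors $a_i$ with $i>4j-2$. One of them has weight at least $1/3$, so
$$\|\gamma(t)-u_j\|\ge\langle\gamma(t)-u_j,a_i\rangle\ge\tfrac13-\tfrac2{100}>\tfrac14 .$$
Consequently, $F_T=F_{4j}$ near the $j$th query, and that query is not terminal for $F_T$. By induction on $j$, the simulation coincides with the true run on $F_T$. Its output therefore satisfies (5.9). Averaging over the $a_i$ yields a fixed map $F$ with the asserted property. □

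## 6. CONCLUSIONS

For continuous cone maps, the convergence theorem of [7] extends to closed subsets of Banach spaces once the common cone is replaced by stable acyclicity. For $\alpha$-Hölder maps and uniformly interior directions, the algorithm attains the order $\varepsilon^{-1/(1+\alpha)}$, which is the best worst-case order among descent methods. With capped steps, the common cone is unnecessary for planar convex sets and for smooth problems with two objectives over convex sets. Neither statement extends to three objectives.

We do not know whether the logarithm in Theorem 4.2(iii) can be removed when the directions are arbitrary. It would also be of interest to characterize the cone maps in $\mathbb R^3$ for which approximately stationary points can be found with polynomially many evaluations.
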